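# How Many Lines Does It Take to Test Convexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lines-based algorithm of Rademacher and Vempala tests a compact set $S\subseteq\mathbb R^n$ for approximate convexity by examining the lines through pairs of uniformly random points of $S$. For $n\ge2$ and $\epsilon$ bounded away from 1, we show that in the worst case it needs $(\Theta(n/\epsilon))^{(n+3)/2}$ lines to reject a set that is not $\epsilon$-convex. The upper bound comes from a geometric inequality: if a random point of the segment between two random points of $S$ misses $S$ with probability $\delta$, then $S$ is $Cn\,\delta^{2/(n+3)}$-convex, where $C$ is an absolute constant. A ball with grooves shows that neither the exponent nor the factor $n$ can be improved. In the same range, we show that the algorithm that checks whether $S$ contains the convex hull of a random sample needs $(\Theta(n/\epsilon))^{(n+3)/4}$ points.

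## 1 Introduction

A set that meets every line in an interval is convex. Suppose we only know that this holds for most lines. Must the set be close to a convex set? If so, how does its distance depend on the fraction of bad lines and on the dimension?

Rademacher and Vempala [1] raised these questions in the setting of property testing. A compact set $S\subseteq\mathbb R^n$ is given by a membership oracle and by an oracle for uniformly random points of $S$. It is called *$\epsilon$-convex* if it differs from some convex set in volume at most $\epsilon\operatorname{vol}(S)$. Their *lines-based algorithm* draws $m$ pairs of random points and rejects if the line through some pair has a non-convex intersection with $S$. They asked how large $m$ has to be, and showed that it is at least exponential in $n$ when $\epsilon$ is of order $1/n^2$.

Blais and Bommireddi [2] obtained exponential lower bounds with constant $\epsilon$ for two related algorithms. One checks whether $S$ contains the segment between two random points. The other, which we call the *hull-based algorithm*, checks whether $S$ contains the convex hull of $m$ random points. These results leave open whether $2^{O(n)}$ samples suffice for constant $\epsilon$, and how the number of samples depends on $\epsilon$.

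We determine both dependences, up to a factor $2^{O(n)}$. For $n\ge2$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0<1$ is any constant, the worst-case complexities are

$$
\big(\Theta(n/\epsilon)\big)^{(n+3)/2}\ \text{ lines}
\qquad\text{and}\qquad
\big(\Theta(n/\epsilon)\big)^{(n+3)/4}\ \text{ points for the hull.}
$$

Thus both algorithms are superexponential for every fixed $\epsilon\in(0,1)$. The lower bounds hold even if each line, or the whole hull, is checked exactly. The upper bounds hold even if we make just one membership query on each segment. The lower bounds concern these algorithms, and not arbitrary testers. (For lower bounds in the different model where distance is measured by Gaussian volume, see [3,4].)

In geometric terms, let $\delta$ be the probability that a random point of the segment between two random points of $S$ lies outside $S$. We prove that

$$
S\ \text{ is }\ Cn\,\delta^{2/(n+3)}\text{-convex}, \tag{1}
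$$

and that this is best possible up to the absolute constant $C$. The same is true if $1-\delta$ is the probability that the entire segment lies in $S$. That probability is the Beer index of $S$, which Balko, Jelínek, Valtr and Walczak [5] compare with the volume of the largest convex subset.

Inequality (1) is related to the stability of the Brunn–Minkowski inequality. Figalli and Jerison [6] for $n\le3$, and van Hintum, Spink and Tiba [7] for all $n$, bound $\operatorname{vol}(\operatorname{conv}(S)\setminus S)$ linearly in $\operatorname{vol}(\frac{S+S}2\setminus S)$ when the latter is small, with a constant $n^{O(n)}$ in [7]. Their hypothesis involves every pair of points, while we must allow exceptional pairs. In dimension one, Shao and Xu [8] allow a $\delta$ fraction of exceptional pairs at a cost of order $\sqrt\delta$, which agrees with the exponent in (1).

We start with the upper bounds. The convex set that approximates $S$ is a random polytope, and its volume is bounded below by Groemer's inequality, as in [1]. The main task is to show that little of this polytope lies outside $S$. From [6,7] we borrow the idea of cutting it into simplices with a common apex and contracting each simplex towards its vertices. We use a random contraction that preserves the uniform distribution on the simplex. This tolerates exceptional pairs and loses only a factor $2^{O(n)}$, which is what gives the right power of $n$ in (1). We then construct a family of sets for which both upper bounds are tight. We end with a conjecture about midpoints.

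## 2 Preliminaries

Throughout, $n\ge2$ and $S\subseteq\mathbb R^n$ is compact with positive volume. Random points of a set are uniform and independent. We write $B_n$ for the Euclidean unit ball, $\omega_n$ for its volume, and $\ell(x,y)$ for the line through $x$ and $y$.

**Definition 1.** $S$ is *$\epsilon$-convex* if $\operatorname{vol}(S\triangle K)\le\epsilon\operatorname{vol}(S)$ for some compact convex set $K$, possibly empty.

In particular, every set is 1-convex. For $x\in\mathbb R^n$ and $s\in[0,1]$, the contraction towards $x$ is the map
$$T_{x,s}(y)=(1-s)y+sx .$$

Part (b) of the next lemma is a special case of Sethuraman's identity for Dirichlet distributions [9].

**Lemma 2.** *Let $\Delta$ be a $k$-dimensional simplex. In each of the following cases, with all choices independent, $T_{v,s}(y)$ is uniform in $\Delta$.*

*(a) $v$ is a fixed vertex, $y$ is uniform in the opposite facet, and $s$ has density $k(1-s)^{k-1}$.*

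*(b) $v$ is a uniformly random vertex, $y$ is uniform in $\Delta$, and $s$ has density $(k+1)(1-s)^k$.*

*Proof.* Let $\lambda_v$ be the barycentric coordinate of the vertex $v$. Part (a) holds because the slice $\{\lambda_v=s\}$ has volume proportional to $(1-s)^{k-1}$.

In (b), given $v$ and $s$, the point is uniform in $\{\lambda_v\ge s\}$, which is a $(1-s)^k$ fraction of $\Delta$. Its density with respect to the uniform distribution is therefore
$$
\sum_v\frac1{k+1}\int_0^{\lambda_v}\frac{(k+1)(1-s)^k}{(1-s)^k}\,ds=\sum_v\lambda_v=1 . \qquad\square
$$

## 3 Algorithms Based on Segments

We study four algorithms, each with a parameter $m$. The first two are idealized, in that they perform an exact geometric check.

> **Lines-based algorithm.** Draw $m$ pairs $(x,y)$ of random points of $S$. Reject if $\ell(x,y)\cap S$ is not convex for some pair.

> **Hull-based algorithm.** Draw $m$ random points of $S$. Reject if their convex hull is not contained in $S$.

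The other two use only the oracles.

> **Three-point algorithm.** Draw $m$ pairs $(x,y)$ of random points of $S$. For each pair, query one random point of $[x,y]$. Reject if some queried point is not in $S$.

> **All-pairs algorithm.** Draw $m$ random points of $S$. For each of the $\binom m2$ pairs $\{x,y\}$, query one random point of $[x,y]$. Reject if some queried point is not in $S$.

None of them ever rejects a convex set. The *complexity* of an algorithm is the least $m=m(n,\epsilon)$ for which it rejects every set that is not $\epsilon$-convex with probability at least $3/4$.

On the same sample, the lines-based algorithm rejects whenever the three-point algorithm does, and the hull-based algorithm rejects whenever the all-pairs algorithm does. So it suffices to prove upper bounds for the last two algorithms and lower bounds for the first two.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\epsilon<1$, the three-point and lines-based algorithms have complexity at most $(Cn/\epsilon)^{(n+3)/2}$, and the all-pairs and hull-based algorithms have complexity at most $(Cn/\epsilon)^{(n+3)/4}$.*

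For the all-pairs algorithm we need a version of (1) in which a small part of $S$ is never used for endpoints. Given a Borel set $A\subseteq S$ of positive volume, let
$$\delta(A,S)=\mathbb P\big(T_{x,s}(y)\notin S\big),$$
where $x,y$ are random points of $A$ and $s$ is uniform in $[0,1]$.

**Theorem 4.** *There is an absolute constant $C_0\ge 1$ with the following property. Let $\eta>0$, and let $A\subseteq S$ be a Borel set with*
$$\operatorname{vol}(S\setminus A)\le\eta\operatorname{vol}(A)\qquad\text{and}\qquad\delta(A,S)\le\eta^2 .$$
*Then $S$ is $C_0\,n\,\eta^{4/(n+3)}$-convex.*

Taking $A=S$ gives (1). (If $\delta=0$, let $\eta\to0$ and use the existence of a closest convex set [1, Proposition 1].) We have not optimized the constants.

In Sections 3.1 and 3.2 we assume the hypotheses of Theorem 4, scaled so that $\operatorname{vol}(A)=1$. For a point $x$ and a Borel set $U$, define
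$$
b(x,U)=\int_0^1\operatorname{vol}\{y\in A\cap U:\ T_{x,s}(y)\notin S\}\,ds,\qquad b(x)=b(x,\mathbb R^n).
$$
Then $b(x,\cdot)$ is a measure that vanishes on sets of volume zero, and $\int_A b(x)\,dx=\delta(A,S)\le\eta^2$. We also put
$$D=(n+1)(n+2)4^{n+2}\le16^{n+1}.$$

### 3.1 The Case of a Simplex

The following lemma bounds the part of a simplex that is missing from $A$. The only segments it uses are those ending at a vertex.

**Lemma 5.** *Let $\Delta$ be an $n$-dimensional simplex with a vertex $o$, and let $\Delta'=o+\frac14(\Delta-o)$. Then*
$$
\operatorname{vol}(\Delta\setminus A)\le D\Big(\operatorname{vol}(\Delta'\setminus A)+\operatorname{vol}\big(\Delta\cap(S\setminus A)\big)+\sum_{v\text{ vertex of }\Delta}b(v,\Delta)\Big).
$$

*Proof.* Choose $v,s,y$ as in Lemma 2(b) and let $z=T_{v,s}(y)$. Both $y$ and $z$ are uniform in $\Delta$, so each lies outside $A$ with probability $\alpha=\operatorname{vol}(\Delta\setminus A)/\operatorname{vol}(\Delta)$.

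Let $E$ be the event that $v=o$ and $s\ge3/4$. It is independent of $y$, it implies $z\in\Delta'$, and its probability is
$$p=\frac{4^{-(n+1)}}{n+1}\ge\frac1D .$$

If $z\notin A$, then at least one of the following holds:

1. $y\notin A$ and $E$ does not occur;
2. $z\in\Delta'\setminus A$;
3. $z\in S\setminus A$;
4. $y\in A$ and $z\notin S$.

The first event has probability $(1-p)\alpha$. Each vertex is chosen with probability $1/(n+1)$ and the density of $s$ is at most $n+1$, so the fourth event has probability at most $\sum_v b(v,\Delta)/\operatorname{vol}(\Delta)$. Hence
$$
\alpha\le(1-p)\alpha+\frac{\operatorname{vol}(\Delta'\setminus A)+\operatorname{vol}(\Delta\cap(S\setminus A))+\sum_vb(v,\Delta)}{\operatorname{vol}(\Delta)} .
$$
Solving for $\alpha$ gives the lemma. $\square$

### 3.2 The General Case

Let
$$G=\{x\in A:\ b(x)\le\eta\},\qquad Q=\operatorname{conv}(G).$$
By Markov's inequality, $\operatorname{vol}(G)\ge1-\eta$. When $\eta\le1/D$, this is at least $1/2$. We first find a shrunken copy of $Q$ that is almost contained in $A$.

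**Lemma 6.** *If $\eta\le1/D$, there is a point $o\in G$ such that $Q'=o+\frac14(Q-o)$ satisfies $\operatorname{vol}(Q'\setminus A)\le D\eta$.*

*Proof.* Let $\Delta$ be an $n$-dimensional simplex with vertices $v_1,\dots,v_{n+1}\in G$. Let $y$ be a random point of $A$. Independently, let $(t,\lambda_1,\dots,\lambda_{n+1})$ be uniform among the nonnegative vectors with sum 1. Put
$$z=ty+\sum_i\lambda_iv_i .$$
We consider the probability that $t\ge1/2$ and $z\notin A$ in two ways.

By repeated use of Lemma 2(a), we can generate $(t,z)$ as follows. Choose independent $s_1,\dots,s_{n+1}$, where $s_i$ has density $i(1-s)^{i-1}\le n+1$. Set
$$z_0=y,\qquad z_i=T_{v_i,s_i}(z_{i-1}),\qquad z=z_{n+1},\qquad t=\prod_i(1-s_i).$$

Condition on values of the $s_i$ for which $t\ge1/2$. Each $z_i$ is then the image of $y$ under a homothety of ratio at least $1/2$, so its density is at most $2^n$. If $z\notin A$, there is an $i$ with $z_{i-1}\in A$ and $z_i\notin A$. For a given $i$, this has conditional probability at most
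$$
2^n\operatorname{vol}(S\setminus A)+2^n\operatorname{vol}\{u\in A:\ T_{v_i,s_i}(u)\notin S\}.
$$
Integrating over the $s_i$ and summing over $i$ gives
$$
\mathbb P(t\ge\tfrac12,\ z\notin A)\le\sum_{i=1}^{n+1}2^n\big(\eta+(n+1)b(v_i)\big)\le\gamma,
$$
where $\gamma=(n+1)(n+2)2^n\eta=2^{-(n+4)}D\eta$.

Lemma 2(a) also lets us generate $(t,z)$ by choosing $t$ with density $(n+1)(1-t)^n$ and then choosing $z$ uniformly in $ty+(1-t)\Delta$. This set has volume $(1-t)^n\operatorname{vol}(\Delta)$. Therefore, for $P=\Delta$,
$$
(n+1)\int_{1/2}^1\int_A\operatorname{vol}\big((ty+(1-t)P)\setminus A\big)\,dy\,dt\ \le\ \gamma\operatorname{vol}(P). \tag{2}
$$

Both sides of (2) are additive in $P$. By triangulating, we get (2) for every polytope $P$ with vertices in $G$. Now take a sequence dense in $G$. The hulls of its initial segments increase to a convex set with the same closure as $Q$, which differs from $Q$ in volume zero. By monotone convergence, (2) holds for $P=Q$.

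We use this twice. First, the integrand is at least $(1-t)^n\operatorname{vol}(Q)-1$, so
$$2^{-(n+1)}\operatorname{vol}(Q)-\frac{n+1}2\le\gamma\operatorname{vol}(Q).$$
Since $Q$ is bounded and $\gamma\le2^{-(n+2)}$, it follows that $\operatorname{vol}(Q)\le(n+1)2^{n+1}$.

Second, for $y\in G$ and $t\le3/4$, the set $ty+(1-t)Q$ contains $y+\frac14(Q-y)$. Restricting the integral in (2) to these $y$ and $t$, we obtain
$$
\int_G\operatorname{vol}\big((y+\tfrac14(Q-y))\setminus A\big)\,dy\le\frac{4\gamma\operatorname{vol}(Q)}{n+1}\le2^{n+3}\gamma=\frac{D\eta}2 .
$$
As $\operatorname{vol}(G)\ge1/2$, some $y=o$ has the required property. $\square$

Together, the two lemmas bound the volume by which a polytope sticks out of $A$. Each vertex is charged only once, however many simplices contain it.

**Proposition 7.** *If $\eta\le1/D$, then for every finite $V\subseteq G$,*
$$
\operatorname{vol}(\operatorname{conv}(V)\setminus A)\le D\Big((D+2)\eta+\sum_{v\in V}b(v)\Big).
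$$

*Proof.* Take $o$ from Lemma 6 and let $P=\operatorname{conv}(V\cup\{o\})$. We may assume that $P$ has positive volume. Triangulate each facet of $P$ that does not contain $o$, without adding vertices, and join the pieces to $o$. This cuts $P$ into simplices $\Delta$ with disjoint interiors. Each has $o$ as a vertex and its other vertices in $V$.

Sum Lemma 5 over these simplices. The sets $\Delta'$ have disjoint interiors and lie in $Q'$, so the first terms add up to at most $D\eta$. The second terms add up to at most $\operatorname{vol}(S\setminus A)\le\eta$. For each vertex $v$ we have $\sum_\Delta b(v,\Delta)\le b(v)$. So the third terms add up to at most $b(o)+\sum_{v\in V}b(v)$, and $b(o)\le\eta$. $\square$

It remains to choose $V$ so that its hull is large. We use two known facts about random polytopes. The first is due to Groemer [10] for convex bodies. For general sets, see Paouris and Pivovarov [11], or [12, Corollary 3.9] applied to the volume of the convex hull. The second is proved in the appendix, because we need a constant that is uniform in $n$ and $M$.

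**Lemma 8.** *Among bounded Borel subsets of $\mathbb R^n$ of a given positive volume, a Euclidean ball minimizes the expected volume of the convex hull of $M$ random points.*

**Lemma 9.** *For every $M\ge1$, the convex hull of $M$ random points of $B_n$ has expected volume at least $\big(1-96nM^{-2/(n+1)}\big)\omega_n$.*

*Proof of Theorem 4.* Let $h=\eta^{4/(n+3)}$. If $h>2^{-96}$, the claim holds with $C_0=2^{96}$ because every set is 1-convex. So assume $h\le2^{-96}$. Since $n\ge2$,
$$
D^2\eta=D^2h^{(n-1)/4}\,h\le2^{8(n+1)-24(n-1)}h\le h. \tag{3}
$$
In particular, $\eta\le1/D$.

Let $V$ consist of
$$M=\big\lceil(256h)^{-(n+1)/2}\big\rceil$$
random points of $G$, and let $K=\operatorname{conv}(V)$. Lemmas 8 and 9 give
$$\mathbb E\operatorname{vol}(K)\ge1-\eta-96\cdot256\,nh .$$
Also, since $\eta^2=h^{(n+3)/2}$,
$$
\mathbb E\sum_{v\in V}b(v)\le\frac{M\eta^2}{\operatorname{vol}(G)}\le2M\eta^2\le\frac{2h}{16^{n+1}}+2\eta^2\le\frac{2h}D+2\eta .
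$$
Proposition 7 therefore gives $\mathbb E\operatorname{vol}(K\setminus A)\le2h+D(D+4)\eta$.

Finally,
$$
\operatorname{vol}(S\triangle K)\le\eta+\operatorname{vol}(A\triangle K)=\eta+1-\operatorname{vol}(K)+2\operatorname{vol}(K\setminus A).
$$
Taking expectations and using (3),
$$
\mathbb E\operatorname{vol}(S\triangle K)\le96\cdot256\,nh+4h+(2D^2+8D+2)\eta\le2^{15}nh .
$$
Some outcome $K$ satisfies this bound, and $\operatorname{vol}(S)\ge1$. $\square$

### 3.3 The Number of Samples

*Proof of Theorem 3.* Suppose that $S$ is not $\epsilon$-convex, and now scale it so that $\operatorname{vol}(S)=1$. Let
$$\eta=\Big(\frac{\epsilon}{C_0n}\Big)^{(n+3)/4}\le1 .$$
By Theorem 4, $\delta(S,S)>\eta^2$. So the three-point algorithm with $m=\lceil2/\eta^2\rceil$ rejects with probability at least $1-e^{-2}>3/4$.

For the all-pairs algorithm, let $w(x,y)$ be the probability that a random point of $[x,y]$ is not in $S$. Define
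$$
A=\Big\{x\in S:\int_Sw(x,y)\,dy\le\eta\Big\},\qquad q=\int_A\int_Aw(x,y)\,dx\,dy .
$$
Then either $\operatorname{vol}(S\setminus A)>\eta/2$ or $q>\eta^2/4$. Indeed, otherwise $\operatorname{vol}(A)\ge1/2$, both hypotheses of Theorem 4 hold, and $S$ is $\epsilon$-convex.

Take $m=2k$ with $k=\lceil40/\eta\rceil$, and call the sample points $x_1,\dots,x_k,y_1,\dots,y_k$.

Suppose first that $\operatorname{vol}(S\setminus A)>\eta/2$. With probability at least $1-e^{-20}$, some $x_i$ lies outside $A$. Given such an $x_i$, the queries for the $k$ pairs $\{x_i,y_j\}$ miss $S$ independently, each with probability more than $\eta$. At least one of them misses with probability at least $1-e^{-40}$.

Suppose next that $q>\eta^2/4$. Let $I_{ij}$ indicate that $x_i,y_j\in A$ and that the query for this pair misses $S$. The sum $N=\sum_{i,j}I_{ij}$ has mean $k^2q$. Two indicators that share no sample point are independent. If they share exactly one, their product has mean
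$$\int_A\Big(\int_Aw(x,y)\,dy\Big)^2dx\le\eta q .$$
Thus $\operatorname{Var}N\le k^2q+2k^3\eta q$. By Chebyshev's inequality and $k\eta\ge40$,
$$
\mathbb P(N=0)\le\frac{1+2k\eta}{k^2q}\le\frac{4(1+2k\eta)}{(k\eta)^2}<\frac14 .
$$

In both cases $m\le82/\eta$ points suffice. $\square$

## 4 Both Bounds Are Tight

We now construct sets whose non-convexity can be seen only from two sample points that are near each other and near the boundary. They give the following converse of Theorem 3.

**Theorem 10.** *For every $\epsilon_0\in(0,1)$ there is a $c>0$ such that, for all $n\ge2$ and $0<\epsilon\le\epsilon_0$, the lines-based and three-point algorithms have complexity at least $(cn/\epsilon)^{(n+3)/2}$, and the hull-based and all-pairs algorithms have complexity at least $(cn/\epsilon)^{(n+3)/4}$.*

We first bound the probability that these sets are rejected, and then their distance from convexity.

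### 4.1 The Construction: A Ball with Grooves

For $0<r<1$, a *profile of scale $r$* is an $r$-Lipschitz function $W:\mathbb R\to[0,r^2]$. For $x\in\mathbb R^n$, we write $W(x)$ for the value of $W$ at the first coordinate of $x$. The *ball with grooves* is the body of revolution
$$S_W=\{x\in\mathbb R^n:\ |x|^2+W(x)\le1\}.$$
It is compact and lies between $\sqrt{1-r^2}\,B_n$ and $B_n$.

One should picture parallel grooves of width about $r$ and depth about $r^2$, just deep enough to overcome the curvature of the sphere. We will take $r^2$ of order $\epsilon/n$.

### 4.2 Only Close Pairs Reveal the Grooves

Call two points $x,y\in B_n$ *close* if $\langle x,y\rangle>1-4r^2$.

**Proposition 11.** *Let $W$ be a profile of scale $r$.*

*(a) If $x,y\in S_W$ are distinct and not close, then $\ell(x,y)\cap S_W$ is convex.*

*(b) If no two of $x_1,\dots,x_m\in S_W$ are close, then their convex hull lies in $S_W$.*

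*(c) Two random points of $S_W$ are close with probability at most $(32r^2)^{(n+3)/2}$.*

*Proof.* (a) Parametrize the line by arc length as $z(s)$, where $z(0)$ is its point nearest to the origin, and let $p=|z(0)|$. Then $z(s)\in S_W$ exactly when
$$F(s)=p^2+s^2+W(z(s))\le1 .$$
The points $x,y$ lie in $B_n$, so their parameters have absolute value at most $\sqrt{1-p^2}$. Hence $\langle x,y\rangle\ge2p^2-1$. As they are not close, $p^2\le1-2r^2$. It follows that $F\le1$ on $[-r/2,r/2]$.

Since $W$ is $r$-Lipschitz, $F$ is nonincreasing for $s\le-r/2$ and nondecreasing for $s\ge r/2$. So $\{F\le1\}$ is an interval.

(b) Let $g_{ij}=1-\langle x_i,x_j\rangle$. Then $g_{ii}\ge W(x_i)$. For $i\ne j$ we have $|x_i-x_j|^2\le2g_{ij}$ and $r^2\le g_{ij}/4$, so
$$r|x_i-x_j|+r^2\le\Big(\frac1{\sqrt2}+\frac14\Big)g_{ij}\le g_{ij}.$$

Let $z=\sum_i\lambda_ix_i$ be a convex combination. We have both $W(z)\le r^2$ and, for every $i$,
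$$W(z)\le W(x_i)+r\sum_{j\ne i}\lambda_j|x_i-x_j| .$$
Using these bounds and $\lambda_i^2\le\lambda_i$, with sums over ordered pairs,
$$
\begin{aligned}
W(z)&=\sum_i\lambda_i^2W(z)+\sum_{i\ne j}\lambda_i\lambda_jW(z)\\
&\le\sum_i\lambda_i^2W(x_i)+\sum_{i\ne j}\lambda_i\lambda_j\big(r|x_i-x_j|+r^2\big)\\
&\le\sum_{i,j}\lambda_i\lambda_jg_{ij}=1-|z|^2 .
\end{aligned}
$$
Thus $z\in S_W$.

(c) We may assume $r^2\le1/32$. Put $g=4r^2$. If $x$ and $y$ are close, then $|x|>1-g$, and $y$ lies in the cap of $B_n$ of height $g$ in the direction of $x$.

The first condition holds on at most an $ng$ fraction of $B_n$. The cap fits in a cylinder of height $g$ and radius $\sqrt{2g}$. Also $\omega_{n-1}/\omega_n\le n/2$, because $B_n$ contains a double cone over $B_{n-1}$. So two random points of $B_n$ are close with probability at most
$$ng\cdot\frac n2\,g\,(2g)^{(n-1)/2}=\frac{n^2}8(8r^2)^{(n+3)/2}.$$
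Passing from $B_n$ to $S_W$ multiplies this by at most $(1-r^2)^{-n}\le(8/7)^n$. Finally, $(8/7)^nn^2/8\le2^{n+3}$. $\square$

### 4.3 The Grooves Keep the Ball Far from Convex

For a compact set $K$, let $f_K(t)$ be the $(n-1)$-dimensional volume of its section at first coordinate $t$. Then
$$
\operatorname{vol}(S\triangle K)\ge\int|f_S(t)-f_K(t)|\,dt . \tag{4}
$$
If $K$ is convex, $f_K$ is log-concave by the Brunn–Minkowski inequality. For the ball with grooves,
$$f_{S_W}(t)=\omega_{n-1}\big(1-t^2-W(t)\big)_+^{(n-1)/2}.$$
We choose $W$ so that this function is far from log-concave. For small $\epsilon$, a triangular wave will do.

**Lemma 12.** *Let $0<\tau\le1/(16\sqrt n)$ and $W(t)=4\tau\operatorname{dist}(t,2\tau\mathbb Z)$. Then $W$ is a profile of scale $4\tau$, and $S_W$ is not $(n\tau^2/8000)$-convex.*

*Proof.* The function $W$ is $4\tau$-Lipschitz and at most $4\tau^2$, which proves the first claim. Write $f=f_{S_W}$, $q(t)=1-t^2-W(t)$ and $a=1/(2\sqrt n)$.

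At least $a/(2\tau)$ of the periods $[2j\tau,(2j+2)\tau]$ lie in $[-a,a]$. Let $U$ be the set of points within $\tau/4$ of the midpoint of such a period. Then $U$ has length at least $a/4$.

Fix $t\in U$. We have $W(t)\ge3\tau^2$ and $W(t\pm\tau)\le\tau^2$. Therefore
$$
q(t)\ge1-\frac1{2n}\ge\frac34,\qquad q(t\pm\tau)\ge q(t)+\tau^2\mp2t\tau\ge1-\frac1n .
$$
In particular, $f\ge\omega_{n-1}/2$ at each of the points $t-\tau$, $t$, $t+\tau$. Since $t^2\le1/8$,
$$
q(t-\tau)q(t+\tau)\ge q(t)^2+\tau^2\big(2q(t)-4t^2\big)\ge(1+\tau^2)\,q(t)^2 .
$$
With $\theta=n\tau^2/40$, this gives
$$
f(t-\tau)f(t+\tau)\ge(1+\tau^2)^{(n-1)/2}f(t)^2\ge e^{5\theta}f(t)^2 .
$$

Let $K$ be convex, so that $f_K(t-\tau)f_K(t+\tau)\le f_K(t)^2$. If $|f-f_K|\le\theta f$ held at all three points, we would get $(1+\theta)^2\ge e^{5\theta}(1-\theta)^2$. This is false for $0<\theta<1/5$. Hence the values of $|f-f_K|$ at the three points add up to at least $\theta\omega_{n-1}/2$.

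Integrating over $t\in U$ and using (4),
$$
\operatorname{vol}(S_W\triangle K)\ge\frac13\cdot\frac a4\cdot\frac{\theta\omega_{n-1}}2=\frac{\theta\omega_{n-1}}{48\sqrt n}.
$$
On the other hand,
$$\operatorname{vol}(S_W)\le\omega_{n-1}\int_{\mathbb R}e^{-(n-1)t^2/2}\,dt\le\frac{4\omega_{n-1}}{\sqrt n}.$$
The ratio is at least $\theta/192>n\tau^2/8000$. $\square$

Proposition 11 and Lemma 12 already show that (1) is sharp. Given $0<\delta\le(2/n)^{(n+3)/2}$, choose $\tau$ with $512\tau^2=\delta^{2/(n+3)}$. The line through two random points of $S_W$ then has a non-convex intersection with probability at most $\delta$, yet $S_W$ is not $2^{-22}n\,\delta^{2/(n+3)}$-convex.

To reach distances near 1, we use a profile that concentrates the volume in several separated slabs.

**Lemma 13.** *For every $\epsilon_0\in(0,1)$ there are $L$ and $n_0>L^2$ such that, for each $n\ge n_0$, some profile $W$ of scale $L/\sqrt n$ gives a set $S_W$ that is not $\epsilon_0$-convex.*

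*Proof.* Choose an integer $k$ with $1-1/k>\epsilon_0$. Let $J=\bigcup_{j=1}^k[2j,2j+1]$ and $\varphi=\mathbf 1_J/k$. An interval $I$ that meets $i\ge1$ components of $J$ contains $i-1$ of the gaps. So $J\triangle I$ has length at least $k-1$ for every interval $I$. The superlevel sets of a log-concave function $g$ are intervals, and hence
$$
\int|\varphi-g|\ge\int_0^{1/k}\operatorname{length}\big(J\triangle\{g>s\}\big)\,ds\ge1-\frac1k . \tag{5}
$$

Choose a probability density of the form $\psi(u)=\psi_0(u)+\beta e^{-u^2/2}$ with
$$\int|\psi-\varphi|<1-\frac1k-\epsilon_0,$$
where $\beta>0$ and $\psi_0\ge0$ is Lipschitz with compact support. For a suitable constant $w_0$, the function
$$w(u)=w_0-2\ln\big(\beta+\psi_0(u)e^{u^2/2}\big)$$
is nonnegative, bounded and Lipschitz, and $\psi$ is proportional to $e^{-(u^2+w(u))/2}$. Take $L$ such that $w\le L^2$ and $w$ is $L$-Lipschitz. For $n>L^2$, the function $W(t)=w(\sqrt n\,t)/n$ is a profile of scale $L/\sqrt n$.

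Let $\psi_n$ be the density of $\sqrt n$ times the first coordinate of a random point of $S_W$. It is proportional to
$$\Big(1-\frac{u^2+w(u)}n\Big)_+^{(n-1)/2}.$$
This expression is at most $e^{-u^2/4}$ and tends to $e^{-(u^2+w(u))/2}$. By dominated convergence, $\psi_n\to\psi$ in $L^1$. By (5), for all large $n$ the density $\psi_n$ is at $L^1$ distance more than $\epsilon_0$ from every log-concave function. The lemma follows from (4) after rescaling. $\square$

*Proof of Theorem 10.* Let $\epsilon_1=1/(256\cdot8000)$. If $\epsilon\le\epsilon_1$, apply Lemma 12 with $\tau^2=8000\epsilon/n$. If $\epsilon_1<\epsilon\le\epsilon_0$ and $n\ge n_0$, apply Lemma 13. In both cases we obtain a set $S_W$ that is not $\epsilon$-convex and whose scale satisfies $r^2\le C_1\epsilon/n$, where $C_1$ depends only on $\epsilon_0$.

Put $p=(32C_1\epsilon/n)^{(n+3)/2}$. By Proposition 11, the lines-based algorithm rejects $S_W$ with probability at most $mp$, and the hull-based algorithm rejects it with probability at most $\binom m2p$. They therefore need $m\ge3/(4p)$ and $m\ge p^{-1/2}$, respectively. These bounds have the claimed form.

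In the remaining case, $n<n_0$ and $\epsilon>\epsilon_1$. Taking $c\le\epsilon_1/n_0$ makes the claimed bounds at most 1. At least one sample is needed, since by (4) and (5) the set $J\times[0,1]^{n-1}$ is not $\epsilon_0$-convex. $\square$

## 5 An Algorithm Based on Midpoints

The three-point algorithm chooses its query at random on the segment. A simpler rule is to query the midpoint.

> **Midpoint algorithm.** Draw $m$ pairs $(x,y)$ of random points of $S$. Reject if $(x+y)/2\notin S$ for some pair.

The lower bound of Theorem 10 for lines applies to this algorithm too. Our proof of the upper bound does not. Lemma 5 relies on a random contraction that preserves the uniform distribution on a simplex, and the $n+1$ contractions of ratio $1/2$ cover only an $(n+1)2^{-n}$ fraction of it. We expect the answer to be the same.

**Conjecture.** *There is an absolute constant $C$ such that, if the midpoint of two random points of $S$ lies outside $S$ with probability at most $\delta$, then $S$ is $Cn\,\delta^{2/(n+3)}$-convex.*

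## References

1. Rademacher, L., Vempala, S.: Testing geometric convexity. In: FSTTCS 2004. LNCS 3328, Springer (2004) 469–480
2. Blais, E., Bommireddi, A.: On testing and robust characterizations of convexity. In: APPROX/RANDOM 2020. LIPIcs (2020) 18:1–18:15
3. Chen, X., Freilich, A., Servedio, R.A., Sun, T.: Sample-based high-dimensional convexity testing. In: APPROX/RANDOM 2017. arXiv:1706.09362
4. Chen, X., De, A., Nadimpalli, S., Servedio, R.A., Waingarten, E.: Lower bounds for convexity testing. In: SODA 2025, 446–488
5. Balko, M., Jelínek, V., Valtr, P., Walczak, B.: On the Beer index of convexity and its variants. Discrete Comput. Geom. **57** (2017). arXiv:1412.1769
6. Figalli, A., Jerison, D.: A sharp Freiman type estimate for semisums in two and three dimensional Euclidean spaces. Ann. Sci. Éc. Norm. Supér. **54** (2021)
7. van Hintum, P., Spink, H., Tiba, M.: Sharp stability of Brunn–Minkowski for homothetic regions. J. Eur. Math. Soc. **24** (2022). arXiv:1907.13011
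8. Shao, X., Xu, W.: A robust version of Freiman's $3k-4$ theorem and applications. Math. Proc. Cambridge Philos. Soc. **166** (2019). arXiv:1711.11060
9. Sethuraman, J.: A constructive definition of Dirichlet priors. Statist. Sinica **4** (1994) 639–650
10. Groemer, H.: On the mean value of the volume of a random polytope in a convex set. Arch. Math. (Basel) **25** (1974) 86–90
11. Paouris, G., Pivovarov, P.: A probabilistic take on isoperimetric-type inequalities. Adv. Math. **230** (2012) 1402–1422
12. Paouris, G., Pivovarov, P.: Randomized isoperimetric inequalities. arXiv:1607.00519
13. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika **35** (1988) 274–291

## Appendix

*Proof of Lemma 9.* We use the orthant argument of Bárány and Larman [13]. Let $K$ be the hull of the $M$ points. Fix $x$ with $|x|=1-u$, where $0<u<1$, and choose coordinates so that $x=(1-u,0,\dots,0)$.

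The cylinder
$$x+\big([-u/2,u/2]\times\sqrt{u/2}\,B_{n-1}\big)$$
lies in $B_n$, because $(1-u/2)^2+u/2\le1$. The hyperplanes through $x$ parallel to the coordinate hyperplanes cut it into $2^n$ congruent pieces. Since $\omega_n\le2\omega_{n-1}$, each piece is at least a $(u/8)^{(n+1)/2}$ fraction of $B_n$.

Every closed halfspace with $x$ on its boundary contains one of the pieces. So $x\in K$ whenever each piece contains a sample point. Using $e^{-v}\le1/v$,
$$
\mathbb P(x\notin K)\le2^n\exp\big(-M(u/8)^{(n+1)/2}\big)\le(u_0/u)^{(n+1)/2},\qquad u_0=32M^{-2/(n+1)} .
$$
For a random point $x$ of $B_n$, the density of $u$ is at most $n$. Therefore
$$
\frac{\mathbb E\operatorname{vol}(B_n\setminus K)}{\omega_n}\le n\int_0^\infty\min\big\{1,(u_0/u)^{(n+1)/2}\big\}\,du=nu_0\Big(1+\frac2{n-1}\Big)\le96nM^{-2/(n+1)} . \qquad\square
$$
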